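# A Short Convergence Proof for the Correntropy-Based Constructive Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Nayyeri et al. (*Algorithms* 2024) states that the correntropy of their constructive network converges to its maximum. We give a short, self-contained proof. If the error stayed away from zero, then either partly undoing an earlier node or adding part of a fixed approximating network would reduce the squared error by at least a constant over $L$ at step $L$. This is impossible because the harmonic series diverges. The proof also allows inexact maximization and a scale sequence fixed in advance. As in the original proof, the norm in the Gaussian kernel is the $L^2$ norm. When the kernel is instead applied sample by sample, we prove convergence under additional hypotheses only.

**Keywords:** correntropy; constructive network; universal approximation; greedy algorithm; matching pursuit

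## 1. Introduction

Correntropy is a kernel similarity measure that is often used in place of the mean square error when data contain outliers. A constructive network optimizes such an objective by adding hidden nodes one at a time and freezing each node after training it. Since early choices are never revised, it is not obvious that the process approaches the optimum.

Kwok and Yeung [2] studied this question for objectives based on the square error. Nayyeri et al. [1] introduced the correntropy-based constructive neural network (C2N2), and their Theorem 6 asserts its convergence. The same question arises in greedy approximation. Jones [3] proved the convergence of projection pursuit regression, and Temlyakov [4] extended the result to weak greedy algorithms, for which Novikov [5] recently gave a closed-form convergence criterion. Ganichev and Kalton [6] treated $L^p$ spaces. Zhang and Yu [7] and Temlyakov [8] treated convex objectives.

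This paper proves Theorem 6 of [1] by adding up finitely many quadratic inequalities. The proof has three advantages:

1. It uses no lemma of [1] and no theorem on greedy algorithms. Its only external tool is the Stone–Weierstrass theorem.
2. It needs no Cauchy sequence, weak limit, error recursion or auxiliary lemma on numerical sequences.
3. It covers inexact maximizers. This matters because exact ones need not exist.

Section 2 fixes the notation and Section 3 reviews earlier proofs. Section 4 states the results, Section 5 compares the proofs, and Section 6 concludes. The proofs are in Appendix A, where A.1 and A.2 form the whole proof of the main theorem.

## 2. Mathematical Notations, Definitions and Preliminaries

### 2.1. Probability Space, Function Space and Correntropy

Let $P$ be a Borel probability measure on a compact set $\Omega\subset\mathbb R^d$. We write $\langle u,v\rangle=E(uv)$ and $\|u\|^2=E(u^2)$, and $\|u\|_\infty$ is the essential supremum of $|u|$. For $\sigma>0$, the correntropy of an error function $e$ is

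$$V(e)=E\left(V_{\max}\exp\left(-\frac{\|e\|^2}{2\sigma^2}\right)\right),\qquad V_{\max}=\frac1{\sqrt{2\pi}\,\sigma}.\tag{1}$$

The $L^2$ norm in (1) is the one used in the proof of Theorem 6 in [1]. That proof expands $\|e-kg\|^2$ using the $L^2$ angle between $e$ and $g$, and it takes the real number $k_L$ proportional to $\|e_{L-1}\|$. The integrand in (1) is therefore constant, and maximizing $V(e)$ means minimizing $\|e\|$.

For training on data, Section 4.4 of [1] applies the kernel to each sample separately. This gives a different functional, which we call the *samplewise correntropy*:

$$V^{s}(e)=V_{\max}\int_\Omega\exp\left(-\frac{e(x)^2}{2\sigma^2}\right)dP(x).\tag{2}$$

It is treated in Section 4.4 below.

### 2.2. Network Structure

The set of hidden nodes is

$$\mathcal G=\{x\mapsto\tanh(w\cdot x+b):\ w\in\mathbb R^d,\ b\in\mathbb R\}.$$

It contains $0$ and is closed under negation. A *term* is a real multiple of a node, and a *network* is a finite sum of terms.

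C2N2 starts from $e_0=f$, the target function. At step $L\ge1$, given a scale $k_L\ne0$, it selects

$$g_L\in\operatorname*{argmax}_{g\in\mathcal G}V(e_{L-1}-k_Lg),\tag{3}$$

$$\beta_L\in\operatorname*{argmax}_{\beta\in\mathbb R}V(e_{L-1}-\beta g_L).\tag{4}$$

We put $u_L=\beta_Lg_L$, $f_L=u_1+\dots+u_L$ and $e_L=f-f_L$.

## 3. Previous Work

### 3.1. The Convergence Theorem in [1]

**Theorem 1 ([1], Theorem 6).** *For every continuous $f$, there is a real sequence $\{k_L\}$ such that $V(e_L)\to V_{\max}$, provided that $g_L$ and $\beta_L$ satisfy (3) and (4).*

The limit is asserted there almost everywhere. Since $V(e_L)$ is a number, no exceptional set is needed. The original proof first shows by a case analysis that $g_L$ is not orthogonal to $e_{L-1}$. It then shows that $V(e_L)$ increases strictly. Finally, it identifies the limit through a half-quadratic representation of the kernel and a Cauchy sequence argument, for which it refers to [2].

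### 3.2. Greedy Approximation [3,4,7,8]

The closest classical result is the following. We do not use it.

**Theorem 2 ([3,4]).** *Let $\mathcal D$ be a set of unit vectors with dense span in a Hilbert space, and let $0<\theta\le1$. Suppose that $r_L=r_{L-1}-\langle r_{L-1},\varphi_L\rangle\varphi_L$, where $\varphi_L\in\mathcal D$ and $|\langle r_{L-1},\varphi_L\rangle|\ge\theta\sup_{\varphi\in\mathcal D}|\langle r_{L-1},\varphi\rangle|$. Then $r_L\to0$.*

With suitable scales, Theorem 1 reduces to Theorem 2. A simpler proof must therefore also improve on the proofs of Theorem 2.

Three ideas below come from this literature. The energy identity (7) is standard and appears in [3]. Bounding the best step by averaging over the terms of a representation is familiar from Jones [9]. Testing the residual against $h-f_L$, for a fixed approximant $h$, underlies Lemma 4.1 of [7] and Lemma 3.1 of [8], which are the closest antecedents.

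Those two lemmas involve the growing sum $\sum_{j\le L}|\beta_j|$, and further work is needed to control it. Our change is to try the *same fraction* of every term. Then only the number of terms and their bounded sum of squared norms appear.

## 4. Proposed Proof

### 4.1. Preliminaries for the Proof

The first lemma is classical [10], as is its reduction to exponentials. We include a proof for completeness.

**Lemma 1.** *Every continuous function on $\Omega$ is a uniform limit of networks.*

The second lemma is used only for Propositions 1 and 2.

**Lemma 2.** *Let $B\subset\Omega$ be a Borel set. If $\|\ell\|_\infty\le K_B\|\ell\mathbf 1_B\|$ for all affine functions $\ell$, then $\|z\|_\infty\le K_B\|z\mathbf 1_B\|$ for all terms $z$.*

For $B=\Omega$, such a constant exists because affine functions, modulo null functions, form a finite-dimensional space. We denote it by $K$.

### 4.2. Choice of the Scale for the New Node

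The best gain available from one term is

$$D(e)=\sup_{z\text{ a term}}\left(\|e\|^2-\|e-z\|^2\right)=\sup_{z\text{ a term}}\left(2\langle e,z\rangle-\|z\|^2\right).\tag{5}$$

Clearly $0\le D(e)\le\|e\|^2$. Choose $k_L\neq0$ so that some node $g$ satisfies

$$\|e_{L-1}\|^2-\|e_{L-1}-k_Lg\|^2\ge\tfrac12D(e_{L-1}).\tag{6}$$

If $D(e_{L-1})>0$, this is possible by (5). Otherwise, $k_L=1$ and $g=0$ will do. As in [1], the scale depends on the current residual.

We call a node *admissible* if it satisfies (6). Admissible nodes always exist, and every maximizer in (3) is admissible.

### 4.3. Convergence Analysis

**Theorem 3.** *Let $f$ be continuous, let $\sigma>0$, and choose $k_L$ as in Section 4.2. If each $g_L$ is admissible and each $\beta_L$ satisfies (4), then $\|e_L\|\to0$ and $V(e_L)\to V_{\max}$. In particular, Theorem 1 holds.*

**Remark 1.** The intermediate claims of [1] follow as well. If $\|e_{L-1}\|>0$, then $D(e_{L-1})>0$ by Lemma 1. By (6), $g_L$ is then not orthogonal to $e_{L-1}$, and $V(e_L)>V(e_{L-1})$.

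The scales can also be fixed in advance, independently of $f$ and of how ties are broken. For example, $k_L=1/L$ always works.

**Proposition 1.** *Let $f$ be continuous, and let $k_L\ne0$ with $\sum_L k_L^2<\infty$. Suppose that (4) holds and that*

$$\|e_{L-1}-k_Lg_L\|^2\le\inf_{g\in\mathcal G}\|e_{L-1}-k_Lg\|^2+k_L^2,$$

*as is the case under (3). Then $V(e_L)\to V_{\max}$.*

### 4.4. Learning from Data Samples

For the samplewise correntropy (2), put

$$J(e)=2\sigma^2\left(1-V^s(e)/V_{\max}\right),\qquad D^s(e)=\sup_{z\text{ a term}}\left(J(e)-J(e-z)\right).$$

Choose $k_L$ and an admissible $g_L$ as in (6), with $J$ and $D^s$ in place of $\|\cdot\|^2$ and $D$. Choose $\beta_L$ by (4), with $V^s$ in place of $V$. This last maximum exists because the objective is continuous and tends to its infimum as $|\beta|\to\infty$.

**Proposition 2.** *For continuous $f$, this process has the following properties.*

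*(a) Let $P$ be uniform on $N$ distinct points, at most $r$ of which lie on any one hyperplane. If $V^s(e_L)>\frac{N+r}{2N}V_{\max}$ for some $L\ge0$, then $V^s(e_L)\to V_{\max}$.*

*(b) Let $P$ be arbitrary and $\sigma\ge2K\|f\|$. Then $V^s(e_L)\to V_{\max}$ if and only if the residuals are bounded in probability, that is, $\sup_LP(|e_L|>R)\to0$ as $R\to\infty$.*

**Remark 2.** Regression targets are normalized to $[0,1]$ in [1]. For such targets, the hypothesis of (a) holds at $L=0$ whenever $\sigma\ge1$ and $r\le N/5$, because $\exp(-1/2)>3/5$.

We do not prove convergence of $V^s$ for all $P$, $f$ and $\sigma$. The argument in [1] does not establish it either, since it relies on identities for the $L^2$ norm.

## 5. Comparison and Discussion

### 5.1. Comparison

Table 1 lists what each proof needs beyond density and the decrease of the error. The arguments in [4,6–8] were designed for more general settings, so the comparison concerns only their use for the present theorem.

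**Table 1.** Additional ingredients of the convergence proofs.

| Proof | Ingredients |
|---|---|
| Nayyeri et al. [1] | Non-orthogonality lemma, half-quadratic representation, Cauchy sequence, completeness |
| Jones [3], Temlyakov [4] | Lemma on square-summable sequences, Cauchy estimate, completeness, identification of the limit |
| Ganichev and Kalton [6], Temlyakov [8, Lemma 2.1] | Lemma on divergent series, subsequences, weak* compactness |
| Zhang and Yu [7], Temlyakov [8, Section 3] | One-step bound involving $\ell^1$ coefficient sums, solution of a recursion, limit analysis under step-size conditions |
| This paper | The finite sum (8), divergence of the harmonic series |

### 5.2. Why Inexact Maximizers Are Needed

The proof in [1] takes for granted a node $g^*$ that maximizes the absolute cosine with $e_{L-1}\neq0$. When such a node exists, $k_L=\langle e_{L-1},g^*\rangle/\|g^*\|^2$ is a valid choice in Section 4.2, and $g^*$ attains the maximum in (3). In general, however, no choice of scales produces a convergent run of exact maximizers.

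**Example 1.** *Let $P$ be uniform on $\{-1,0,1\}$, and let $f$ take the values $(1,-2,1)$. For every $k\ne0$, no nonzero node maximizes $V(f-kg)$.*

For this target, a run obeying (3) either stays at $e_L=f$ or cannot be continued. Theorem 1 must therefore be read as conditional on the existence of its maximizers. Theorem 3 contains that statement and also gives a convergent run for every target.

## 6. Conclusions

The convergence of C2N2 follows from two facts. The gains of the added nodes are summable, while an error bounded away from zero would force gains of at least a constant over $L$. The argument tolerates inexact node selection and extends to every nonzero square-summable scale sequence. For the samplewise correntropy, it remains to decide whether the hypotheses of Proposition 2 can be removed.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Constants are terms, as is seen by taking $w=0$. As $b\to-\infty$, the networks

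$$\frac{1+\tanh(w\cdot x+b)}{2\exp(2b)}=\frac{\exp(2w\cdot x)}{1+\exp(2w\cdot x+2b)}$$

converge uniformly on $\Omega$ to $\exp(2w\cdot x)$. The span of these exponentials is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, every such algebra is uniformly dense in $C(\Omega)$. $\square$

### Appendix A.2. Proof of Theorem 3

*Step 1: The gains are summable.* By (4), $u_L$ is the orthogonal projection of $e_{L-1}$ onto $\mathbb Rg_L$. It does at least as well as $k_Lg_L$, so (6) gives

$$\|u_L\|^2=\|e_{L-1}\|^2-\|e_L\|^2\ge\tfrac12D(e_{L-1}).\tag{7}$$

Hence $\|e_L\|$ decreases to a limit $\varepsilon\ge0$, $\sum_L\|u_L\|^2\le\|f\|^2$, and $\sum_LD(e_L)<\infty$.

*Step 2: The limit is zero.* Suppose that $\varepsilon>0$. By Lemma 1, there is a sum of terms $h=v_1+\dots+v_m$ with $\|f-h\|\le\varepsilon/2$. Since $h-f_L=e_L-(f-h)$,

$$2\langle e_L,h-f_L\rangle\ge2\|e_L\|^2-\varepsilon\|e_L\|\ge\varepsilon^2.$$

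Let $z$ run through the $m+L$ terms $v_1,\dots,v_m,-u_1,\dots,-u_L$. They add up to $h-f_L$, and their squared norms add up to at most $C=\|f\|^2+\sum_i\|v_i\|^2$. Put $t=\varepsilon^2/(2C)$. Applying (5) to each term $tz$ and adding, we obtain

$$(m+L)\,D(e_L)\ \ge\ \sum_z\left(2t\langle e_L,z\rangle-t^2\|z\|^2\right)\ \ge\ t\varepsilon^2-t^2C\ =\ \frac{\varepsilon^4}{4C}.\tag{8}$$

Since $\sum_L1/(m+L)=\infty$, this contradicts Step 1. Thus $\|e_L\|\to0$, and $V(e_L)\to V_{\max}$ by (1). $\square$

### Appendix A.3. Proof of Lemma 2

It suffices to treat $z=\tanh\ell$ with $M=\|\ell\|_\infty>0$. Concavity of $\tanh$ on $[0,M]$ gives $|z|\ge|\ell|\tanh(M)/M$ almost surely. Therefore, $K_B\|z\mathbf 1_B\|\ge\tanh M=\|z\|_\infty$. $\square$

### Appendix A.4. Proof of Proposition 1

The equality in (7) still holds. By Step 2 above, it therefore suffices to show that $\sum_L D(e_L)<\infty$.

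Write $e=e_{L-1}$ and $a=\sup_{g\in\mathcal G}|\langle e,g\rangle|$. Expanding the hypothesis and using $\|g\|\le1$ gives $k_L\langle e,g\rangle\le k_L\langle e,g_L\rangle+k_L^2$ for every node $g$. Since $\mathcal G=-\mathcal G$ and $\langle e,g_L\rangle=\langle u_L,g_L\rangle$, we get $a\le\|u_L\|+|k_L|$.

A node $g=\tanh\ell$ with $M=\|g\|_\infty$ satisfies

$$g=\frac12\int_{-M}^{M}\operatorname{sign}(g-s)\,ds\quad\text{almost surely}.$$

Each integrand is the bounded pointwise limit of the nodes $\tanh(n(\ell-\operatorname{artanh}s))$ as $n\to\infty$. Hence $|\langle e,g\rangle|\le aM\le aK\|g\|$, by Lemma 2. Now (5) gives

$$D(e_{L-1})\le K^2a^2\le K^2\left(\|u_L\|+|k_L|\right)^2,$$

which is summable. $\square$

### Appendix A.5. Proof of Proposition 2

Dividing $f$, $k_L$ and $\beta_L$ by $\sigma$, we may assume that $\sigma=1$. Put $\kappa(y)=\exp(-y^2/2)$ and $\psi(y)=y\kappa(y)$. Then $J(e)=2E(1-\kappa(e))$, and $2(1-\kappa(y))\le\min(y^2,2)$. Since $\kappa'=-\psi$ and $\kappa''\ge-1$, Taylor's formula gives

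$$D^s(e)\ge2\langle\psi(e),z\rangle-\|z\|^2\quad\text{for every term }z.\tag{9}$$

The selection rule shows that $J(e_L)$ decreases to a limit $J_\infty$ and that

$$D^s(e_L)\le2\left(J(e_L)-J(e_{L+1})\right),\qquad\text{so}\quad\sum_LD^s(e_L)<\infty.\tag{10}$$

*Part (a).* Taking $z=\langle\psi(e),g\rangle g$ in (9) gives $D^s(e)\ge\langle\psi(e),g\rangle^2$ for every node $g$. By Lemma 1, the nodes contain a basis of $L^2(P)\cong\mathbb R^N$. Hence $D^s(e)\ge c\|\psi(e)\|^2$ for a constant $c\in(0,1)$, and $\psi(e_L)\to0$ at every sample point.

Let $A_L$ be the set of sample points where $|e_L|\le1$, and put $q_L=\|e_L\mathbf 1_{A_L}\|^2$. Then $q_L\le3\|\psi(e_L)\|^2\to0$, while $\kappa(e_L)\le|\psi(e_L)|$ outside $A_L$. Thus $E\kappa(e_L)-|A_L|/N\to0$. Since $E\kappa(e_L)$ increases to a limit, $|A_L|$ eventually equals a constant $n$. We have $J_\infty=2(1-n/N)$, and the hypothesis gives $2n>N+r$.

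Put $\delta_L=J(e_L)-J_\infty\ge0$. For large $L$, (10) yields

$$\delta_L\le q_L\le\frac6c\,(\delta_L-\delta_{L+1}).$$

So $\delta_L$ and $q_L$ decay geometrically.

For large $L$, the set $B=A_{L-1}\cap A_L$ has at least $2n-N>r$ points and so lies on no hyperplane. Thus $\|\ell\mathbf 1_B\|$ is a norm on affine functions, and Lemma 2 applies:

$$\|u_L\|_\infty\le K_B\|(e_{L-1}-e_L)\mathbf 1_B\|\le K_B\left(\sqrt{q_{L-1}}+\sqrt{q_L}\right).$$

There are only finitely many sets $B$, so $\sum_L\|u_L\|_\infty<\infty$. The residuals are therefore uniformly bounded on the sample, and $\psi(e_L)\to0$ forces $e_L\to0$ there.

*Part (b).* If $J_\infty=0$, then $e_L\to0$ in probability, so the residuals are bounded in probability.

For the converse, we first bound the steps. Put $y_s=e_L+su_L$ and $\phi(s)=J(y_s)$. The choice of $\beta_L$ gives $\phi'(0)=0$. For $0\le s\le1$, the function $y_s$ lies pointwise between $e_L$ and $e_{L-1}$, so

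$$J(y_s)\le J(e_L)+J(e_{L-1})\le2\|f\|^2\le\frac1{2K^2}.$$

The inequality $y^2\kappa(y)\le2(1-\kappa(y))$ implies $-\kappa''\ge1-3(1-\kappa)$. With Lemma 2, this gives

$$\phi''(s)\ge2\|u_L\|^2-3J(y_s)\|u_L\|_\infty^2\ge\tfrac12\|u_L\|^2.$$

Hence $J(e_{L-1})-J(e_L)\ge\|u_L\|^2/4$, and $\sum_L\|u_L\|^2\le4\|f\|^2$.

Now suppose that the residuals are bounded in probability and that $J_\infty>0$. Choose $R$ with $P(|e_L|>R)\le J_\infty/4$ for all $L$. Then $E(e_L^2\mathbf 1_{|e_L|\le R})\ge J_\infty/2$, so

$$\langle\psi(e_L),e_L\rangle\ge\eta:=\kappa(R)J_\infty/2>0.$$

Take a sum of terms $h=v_1+\dots+v_m$ with $\|f-h\|\le\eta/2$. Since $|\psi|\le1$, we have $2\langle\psi(e_L),h-f_L\rangle\ge\eta$. Put $C=4\|f\|^2+\sum_i\|v_i\|^2$ and $t=\eta/(2C)$. Adding (9) over the terms $tv_1,\dots,tv_m,-tu_1,\dots,-tu_L$ gives

$$(m+L)D^s(e_L)\ge t\eta-t^2C=\frac{\eta^2}{4C},$$

which contradicts (10). $\square$

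### Appendix A.6. Proof of Example 1

Since $\mathcal G=-\mathcal G$, we may take $k>0$. For a node with values $(p,q,s)$, the quantity to be maximized is

$$\Gamma(p,q,s)=2k(p-2q+s)-k^2(p^2+q^2+s^2).$$

Suppose that a nonzero node is a maximizer. Reflecting $x$ if necessary, assume that $|s|\le|p|$. Monotonicity then gives $|q|\le|p|$ and $0<|p|<1$. The addition formula for $\tanh$ gives

$$p-2q+s=\frac{2q}{1+q^2}\,(ps-q^2).$$

The left side is positive because $\Gamma(p,q,s)\ge\Gamma(0,0,0)=0$. Since $|2q|<1+q^2$, it is strictly less than $q^2+|ps|$. Therefore,

$$0\le\Gamma(p,q,s)<(2k-k^2)q^2+2k|ps|-k^2(p^2+s^2).$$

This forces $k<2$, so replacing $q^2$ by $p^2$ does not decrease the right side. With $\tau=|s/p|$, we obtain

$$0\le\Gamma(p,q,s)<p^2\,\Gamma(-1,-1,\tau)<\Gamma(-1,-1,\tau).$$

But $(-1,-1,\tau)$ is a limit of the nodes $\tanh(w(x-1)+b)$, on letting $w\to\infty$ and then $\tanh b\to\tau$. This contradicts maximality. $\square$
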